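# Growth Meets Discounting: Globally Optimal and Size-Free Policy Learning for Networked Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. [1] showed that a meta actor-critic method for networked systems approaches a stationary point of the multi-domain objective. Their bound assumes exploration, grows with the number of agents $n$, and is exponential in the size of a truncation neighborhood. We replace stationarity by global optimality and remove the exploration assumption. Our sample bounds are polynomial in $1/\epsilon$ and independent of $n$ on every bounded-degree graph.

We also determine the exponents. For maximum degree $\Delta$ and discount factor $\gamma$, let $\alpha=\log(1/\gamma)/\log(\Delta-1)$. The number of source domains needed for accuracy $\epsilon$ is $\tilde\Theta(\epsilon^{-\max\{2,1/\alpha\}})$. So is the number of target episodes needed to match the best localized policy. Matching the best unrestricted policy takes $\tilde\Theta(\epsilon^{-\max\{2,2/\alpha\}})$ target episodes. These guarantees are statistical. On lattices, the localized algorithms can also be run with per-agent computation independent of $n$.

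## 1 Introduction

Controllers for traffic, power and wireless networks must coordinate many agents, and the conditions at deployment often differ from those seen in training. The GSAC framework of Liang et al. [1] addresses both difficulties in multi-agent reinforcement learning (MARL). Its main result [1, Theorem 3] bounds a weighted average of $\|\nabla J(\theta)\|^2$ along the iterates by
$$\tilde O\big(K^{-1/2}+\gamma^{\kappa+1}+T_e^{-1/2}+M^{-1/2}\big).\tag{1}$$
Here $K$ counts actor steps, $\kappa$ is the critic radius, $M$ counts source domains, and $T_e$ is the budget for estimating each domain factor.

This guarantee has two limitations. First, a small gradient says little about a large network, where *every* policy is nearly stationary (Proposition 1). Second, the constants in (1) grow with $n$, and the critic must visit every configuration of a $\kappa$-hop neighborhood. This leads to the following question:

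> *How many domains and episodes does it take to learn a globally near-optimal policy on an arbitrarily large network?*

We answer it up to logarithmic factors. Our contributions are as follows.

- **Global optimality.** We bound the value gap $\max_\theta J(\theta)-J(\hat\theta)$ with no truncation floor, no exploration assumption and no dependence on $n$ (Theorem 2). The rates are square-root rates on lattices and polynomial on all bounded-degree graphs.
- **Stronger adaptation benchmarks.** A number of target episodes independent of $n$ suffices to compete with the best localized policy. With centralized execution, the same holds for the best policy of any kind (Theorem 3).
- **Matching lower bounds.** The exponents in the number of source domains and target episodes are optimal (Theorem 4). For target episodes this remains true when the domain distribution is known exactly.

| Resource | Benchmark | Minimax order | Exponent is 2 iff |
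|---|---|---|---|
| Source domains | best domain-conditioned policy in the class | $\tilde\Theta(\epsilon^{-\max\{2,1/\alpha\}})$ | $\gamma^2(\Delta-1)\le1$ |
| Target episodes | best localized policy | $\tilde\Theta(\epsilon^{-\max\{2,1/\alpha\}})$ | $\gamma^2(\Delta-1)\le1$ |
| Target episodes | best unrestricted policy | $\tilde\Theta(\epsilon^{-\max\{2,2/\alpha\}})$ | $\gamma(\Delta-1)\le1$ |

The price is computation. Unlike GSAC, our algorithms solve planning problems, and we do not claim polynomial running time on general graphs.

### 1.1 Related works

**Networked MARL with guarantees.** Truncated critics come from Qu, Wierman and Li [2], whose analysis [1] extends to several domains. Wang et al. [4] prove stationarity, normalized per agent, for continuous systems with known local dynamics. Global guarantees in this line of work need extra structure, such as weak interaction with entropy regularization [3], strong entropy regularization [5], or gradient domination [6]. The results in [2–6] concern a single domain and do not identify a minimax exponent.

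**Model-based learning and factored MDPs.** The closest precursor of our localized upper bound is due to Bagnell and Ng [7]. With local rewards and a coverage condition, they show that planning in an estimated model needs only logarithmically many trajectories in $n$. Local models are also used in [8]. General factored-MDP algorithms [9–11] need no coverage, but their bounds grow polynomially with the number of factors. To our knowledge, the $n$-free bounds without coverage and the two sharp exponents are new.

**Techniques we borrow.** Hellinger chain rules appear in [12, 13], and reward-free exploration in [14]. Our unrestricted learner combines posterior sampling [9], minimax duality as in [15], and sequential coupling [16]. Acting on a simulated state was used for restless bandits in [17]. A logarithmic-depth OR also appears in the lower bound of [11]. Our flow construction is inspired by proofs of proximity [18] and uses a spectral estimate in the style of [19]. The lattice implementation uses Baker's shifting technique [20].

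## 2 Preliminaries

**Networked MARL.** There are $n$ agents on a known undirected graph of maximum degree at most $\Delta$, where $\Delta\ge3$. Let $\mathcal N_i^t$ be the ball of radius $t$ around $i$, and let $\mathcal N_i=\mathcal N_i^1$. Put
$$b=\Delta-1,\qquad \alpha=\frac{\log(1/\gamma)}{\log b},\qquad v(t)=\max_i|\mathcal N_i^t|\le\min\{n,3b^t\}.$$

Each agent has at most $S$ states and $A$ actions. Its *input* $x_j=(s_{\mathcal N_j},a_j)$ therefore takes at most $X=S^{\Delta+1}A$ values. A *model* $P$ draws the next states independently, with $s_j(t+1)\sim P_j(\cdot\mid x_j(t))$. The letter $Q$ also denotes a model.

The rewards $r_i(s_i,a_i)\in[0,1]$ are known, and $r_i(t)$ is the reward of agent $i$ at time $t$. The model and the initial law $\rho_0$ are unknown. For $\gamma\in(0,1)$, define
$$V^\pi(s;P)=\mathbb E_s^{\pi,P}\sum_{t\ge0}\gamma^t\frac1n\sum_i r_i(t),\qquad J(\pi;P)=\mathbb E_{s\sim\rho_0}V^\pi(s;P).$$
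We write $V_H^\pi$ for the sum over $t<H$, and $V_H^*$ for its maximum over all policies. An *episode* is a trajectory from a fresh draw of $\rho_0$.

The class $\Pi_{\rm loc}$ consists of the localized policies $\prod_i\pi_i(a_i\mid s_{\mathcal N_i})$. The class $\Pi_{\rm all}$ consists of all randomized, history-dependent policies. Their optimal values are $J^*_{\rm loc}(P)$ and $J^*_{\rm all}(P)$.

We use $h^2(p,q)=\frac12\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. Recall that $h$ is a metric, that $h\le1$, that $\mathrm{TV}\le\sqrt2\,h$, and that $h^2\le\mathrm{KL}$. In our results, $\tilde O$ and $\tilde\Theta$ hide logarithms and constants depending on $\gamma,\Delta,S,A$ and the per-agent constants introduced below. The constants never depend on $n$.

**Networked MARL under domain generalization.** As in [1], a latent factor $\omega=(\omega_i)_i\sim\mathcal D$ determines a model $P_\omega$. The $M$ source domains and the target domain are independent draws from $\mathcal D$. A domain-conditioned policy has the form $\pi^{\theta,\omega}=\prod_i\pi_i^{\theta_i}(a_i\mid s_{\mathcal N_i},\omega_{\mathcal N_i})$, with $\theta\in\Theta=\prod_i\Theta_i$. Put
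$$J(\theta,\omega';\omega)=J(\pi^{\theta,\omega'};P_\omega),\qquad J(\theta)=\mathbb E_{\omega\sim\mathcal D}\,J(\theta,\omega;\omega).$$

**Why the value gap is the right criterion.** On a large network, a small gradient requires no learning.

**Proposition 1.** *If $\|\nabla_{\theta_i}\log\pi_i^{\theta_i}\|\le L$ for all agents and arguments, then every $\theta$ satisfies*
$$\|\nabla J(\theta)\|\le L\sum_{t\ge0}\gamma^t\sqrt{(t+1)v(t)/n}.$$
*For fixed $\Delta,\gamma,L$, the right side tends to zero as $n\to\infty$.*

The proof is in Appendix A.

## 3 Sensitivity of values to local errors

All our upper bounds are expressed through two functions of the graph:
$$\Psi(x)=\sum_{t\ge0}\gamma^t\min\{1,\sqrt{v(t)x}\},\qquad \Phi(x)=\sum_{t\ge0}\gamma^t\min\{1,v(t)\sqrt x\}.$$
Both are concave and nondecreasing. For $F\in\{\Psi,\Phi\}$ and $c\ge1$,
$$F(cx)\le\sqrt c\,F(x),\qquad F(x)\ge\frac{\min\{1,\sqrt x\}}{1-\gamma}.\tag{2}$$
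If $v$ grows polynomially, both are $O(\sqrt x)$. In general, Appendix A shows that
$$\Psi(x)=\tilde O\big(x^{\min\{1/2,\alpha\}}\big),\qquad \Phi(x)=\tilde O\big(x^{\min\{1/2,\alpha/2\}}\big).\tag{3}$$

### 3.1 Localized policies

Under a localized policy, a reward depends only on a backward cone of variables. Squared Hellinger errors add up inside this cone, which produces the factor $\sqrt{v(t)}$.

**Proposition 2 (Local simulation).** *Let $\pi,\pi'\in\Pi_{\rm loc}$, let $P,Q$ be models, and let $H\ge1$. Set*
$$e=\frac1n\sum_j\sum_{u<H}\mathbb E_s^{\pi,P}\big[h^2(P_j,Q_j)+h^2(\pi_j,\pi_j')\big],$$
*where the kernels are evaluated at $x_j(u)$ and the policies at $s_{\mathcal N_j}(u)$. Then*
$$|V^\pi(s;P)-V^{\pi'}(s;Q)|\le10\,\Psi(e)+\frac{\gamma^H}{1-\gamma}.$$

### 3.2 Unrestricted policies

An unrestricted policy can react to one local discrepancy by changing every action, so the cone argument fails. We recover locality by letting the policy act on a simulated copy of the state.

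**Definition 1.** Fix a reference model $\hat P$, a horizon $H$, and *widths* $g_j(x)\in[0,1]$. Agent $j$ is an *outlier* of $Q$ if $h^2(Q_j(\cdot\mid x),\hat P_j(\cdot\mid x))>g_j(x)$ for some $x$. Let $\mathcal C(\zeta)$ be the set of models with at most $\zeta n$ outliers, and let
$$w(\pi,Q;s)=\frac1n\sum_j\sum_{u<H}\mathbb E_s^{\pi,Q}\,g_j(x_j(u)).$$

**Proposition 3 (Shadow policy).** *For every state $s$ and every finitely supported law $\mu$ on $\mathcal C(\zeta)$, there is a single $\pi\in\Pi_{\rm all}$ such that*
$$\mathbb E_{Q\sim\mu}\big[V_H^*(s;Q)-V_H^\pi(s;Q)\big]\le\Phi\big(16H\bar w+8H^2\zeta^2\big),\qquad \bar w=\mathbb E_{Q\sim\mu}\,w(\pi,Q;s).$$

Both propositions are proved in Appendix A.

## 4 Exploration and meta-learning

### 4.1 Roadmap

Proposition 4 controls the confidence sets. Together with Proposition 2, it gives a model that evaluates all localized policies at once (Theorem 1). Optimizing across such models gives Theorem 2, and Proposition 5 accounts for the estimated domain factors. Proposition 3 extends adaptation to the unrestricted benchmark (Theorem 3).

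### 4.2 Algorithm overview

For a budget of $T\ge2$ episodes, set
$$H=H_T=\Big\lceil\frac{\log T}{\log(1/\gamma)}\Big\rceil,\qquad \beta=(S+3)\log\big(X(TH+1)\big),\qquad \Lambda_T=\frac{2X(H+\beta\log T)}{T}.$$
Each episode has $H$ transitions. Let $N_{k,j}(x)$ count the visits of agent $j$ to input $x$ before episode $k$, and let $\hat P_k$ be the empirical model. Use the widths $g_{k,j}(x)=\min\{1,\beta/N_{k,j}(x)\}$. An unvisited input has width 1 and an arbitrary empirical kernel. Definition 1 then yields $\mathcal C_k(\zeta)$ and $w_k$.

**Explore$(T)$.** For $k=1,\dots,T$, observe the initial state $s^k$, choose
$$(\pi_k,Q_k,Q_k')\in\operatorname*{argmax}_{\pi\in\Pi_{\rm loc},\ Q,Q'\in\mathcal C_k(0)}\big[V^\pi(s^k;Q)-V^\pi(s^k;Q')\big],\tag{4}$$
and run $\pi_k$. The maximum exists by compactness. Return $\hat P_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

The meta-learning algorithm has four phases.

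**Phase 1: Domain factor estimation.** In each source domain $m$, use $T_e$ episodes to obtain an estimate $\hat\omega^m$.

**Phase 2: Exploration.** In each source domain, obtain $\hat P^m$ from Explore$(K)$. Record one fresh initial state $s^m$.

**Phase 3: Meta-learning.** Choose $\hat\theta\in\Theta$ to maximize
$$\hat J(\theta)=\frac1M\sum_{m=1}^M V^{\pi^{\theta,\hat\omega^m}}(s^m;\hat P^m).\tag{5}$$

**Phase 4: Adaptation.** Estimate the target factor $\hat\omega$ from $T_a$ episodes and deploy $\pi^{\hat\theta,\hat\omega}$.

### 4.3 Key idea for the unrestricted benchmark

Proposition 3 needs a prior over models. Minimax duality removes this need.

**Adapt$(T)$.** Put $\lambda=4\Phi(H\Lambda_T)/\Lambda_T$. For each $k$ and $s$, let $\pi_{k,s}$ minimize
$$\sup_{Q\in\mathcal C_k(1/T)}\big[V_H^*(s;Q)-V_H^\pi(s;Q)-\lambda\,w_k(\pi,Q;s)\big]\tag{6}$$
over mixtures $\pi$ of deterministic, history-dependent $H$-step policies. In episode $k$, run $\pi_{k,s^k}$. At the end, draw $\tau$ uniformly from $\{1,\dots,T\}$. The output policy observes its initial state $s$, follows $\pi_{\tau,s}$ for $H$ steps, and acts arbitrarily afterwards.

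## 5 Model and domain factor estimation

Allowing a small fraction of outliers avoids a union bound over agents. This is why not even $\log n$ appears in our bounds.

**Proposition 4.** *For any adaptive choice of policies in the true model $P$:*

1. *$\Pr(P\notin\mathcal C_k(1/T))\le1/T$ for every $k\le T$.*
2. *If $\pi_k$ is the policy run in episode $k$, then $\frac1T\sum_k\mathbb E\,w_k(\pi_k,P;s^k)\le\Lambda_T$.*

The domain factor estimator is a black box, fixed before the domains are drawn. It may be the likelihood estimator of [1]. With a budget of $T$ episodes, its cost is
$$\mathcal E(T)=\sup_\theta\big|\mathbb E\,J(\theta,\hat\omega;\omega)-J(\theta)\big|.$$
If $J(\theta,\cdot\,;\omega)$ is $L_{\omega'}$-Lipschitz, then $\mathcal E(T)\le L_{\omega'}\mathbb E\|\hat\omega-\omega\|$. This is the argument of [1, Theorem 4]. The next bound needs only per-agent hypotheses.

**Proposition 5.** *Suppose each $\pi_i^{\theta_i}(\cdot\mid s_{\mathcal N_i},\omega_{\mathcal N_i})$ is $L_\omega$-Lipschitz in $\omega_{\mathcal N_i}$, from the Euclidean norm to $h$. Suppose also that $\frac1n\mathbb E\|\hat\omega-\omega\|^2\le c_\omega/T$. Then*
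$$\mathcal E(T)\le10\,\Psi\Big(\frac{(\Delta+1)H_TL_\omega^2c_\omega}{T}\Big)+\frac1{(1-\gamma)T}.$$

The proofs are in Appendix B.

## 6 Optimality results and adaptation gap

### 6.1 Global optimality

**Assumption 1.** Each $\Theta_i\subset\mathbb R^d$ is compact with diameter at most $D$. Each $\pi_i^{\theta_i}$ is $L$-Lipschitz in $\theta_i$ in total variation, uniformly in its other arguments.

**Discussion on assumptions.** For convex $\Theta_i$, Assumption 1 follows from the bounded scores and compact parameter sets assumed in [1]. Only Theorem 2 needs it. We do not assume mixing, coverage, smoothness of $J$, or regularity of $\omega\mapsto P_\omega$ beyond measurability.

**Evaluation error bound.** The first theorem takes the place of the critic bound in [1].

**Theorem 1.** *For every model $P$, the output $\hat P$ of Explore$(T)$ and an independent $s\sim\rho_0$ satisfy*
$$\mathbb E\sup_{\pi\in\Pi_{\rm loc}}|V^\pi(s;P)-V^\pi(s;\hat P)|\le60\,\Psi(\Lambda_T).$$

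**Meta-learning.** The next theorem is our replacement for (1).

**Theorem 2 (Global optimality).** *Let Assumption 1 hold and let $K,M\ge2$. With probability at least $1-\delta$,*
$$\max_\theta J(\theta)-J(\hat\theta)\le120\,\Psi(\Lambda_K)+8\,\Psi(\Gamma_M)+2\,\mathcal E(T_e)+\frac1{1-\gamma}\sqrt{\frac{2\log(1/\delta)}M},$$
*where $\Gamma_M=\frac dM\log(3+2LDH_MM^2)$. Given $\hat\theta$, the expected return in Phase 4 is at least $J(\hat\theta)-\mathcal E(T_a)$.*

Under the hypotheses of Proposition 5, the total gap is
$$\tilde O\big(K^{-a}+M^{-a}+T_e^{-a}+T_a^{-a}\big),$$
with $a=1/2$ on graphs of polynomial growth and $a=\min\{1/2,\alpha\}$ in general. Since $\Psi(x)\le\sqrt{nx}/(1-\gamma)$, square-root rates hold on every graph if the constants may depend on $n$, as they do in (1).

**Comparison with GSAC.** The critic bound of [1] is informative only after more than $1/\sigma$ steps. Here $\sigma$ is a lower bound on the probability of each $\kappa$-hop configuration. When all local spaces have full size, $1/\sigma\ge(SA)^{v(\kappa)}$. Making the floor $\gamma^{\kappa+1}$ smaller than $\epsilon$ thus costs $\exp(\Omega(\log^2(1/\epsilon)))$ samples on large planar grids. On large-girth $\Delta$-regular graphs it costs $\exp(\Omega(\epsilon^{-1/\alpha}))$. Theorem 2 is polynomial in both cases.

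Stationarity also follows from Theorem 2. Suppose $\Theta$ is convex and $\nabla J$ is $L'$-Lipschitz. By the standard ascent inequality, the projected gradient $G$ with step $1/L'$ satisfies $\|G(\hat\theta)\|^2\le2L'(\max J-J(\hat\theta))$.

### 6.2 Generalization

The adaptation result of [1] compares the deployed policy with the meta-trained one. By exploring the target domain, we can compare with that domain's own optimum. No factor estimator is needed.

**Theorem 3 (Adaptation).** *Let $T\ge2$, and let $P$ be any target model.*

*(a) There is an algorithm that uses $2T$ episodes and returns $\hat\pi\in\Pi_{\rm loc}$ with*
$$\mathbb E\big[J^*_{\rm loc}(P)-J(\hat\pi;P)\big]\le128\,\Psi(\Lambda_T)=\tilde O\big(T^{-\min\{1/2,\alpha\}}\big).$$

*(b) Adapt$(T)$ returns $\hat\pi\in\Pi_{\rm all}$ with*
$$\mathbb E\big[J^*_{\rm all}(P)-J(\hat\pi;P)\big]\le10\,\Phi(H_T\Lambda_T)=\tilde O\big(T^{-\min\{1/2,\alpha/2\}}\big).$$

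### 6.3 Additional gains on lattices

**Proposition 6.** *Suppose the agents are distinct points of $\mathbb Z^q$, and neighbors are at $\ell_\infty$-distance 1. For any $\epsilon'\in(0,1)$, problems (4) and (5) can be solved to accuracy $\epsilon'$ separately on cubes of side $\tilde O(q/\epsilon')$. The cost per cube is independent of $n$. Theorems 1, 2 and 3(a) then hold with an additional error of at most $3\epsilon'$.*

The search inside a cube takes time exponential in a power of $1/\epsilon'$. The proofs for this section are in Appendix C.

## 7 Lower bounds

**Theorem 4.** *Fix $\Delta\ge3$ and $\gamma\in(0,1)$. There are $c=c(\Delta,\gamma)>0$ and sizes $S,A$ depending only on $\Delta$ such that the following hold for all $T,M\ge2$, on suitable $\Delta$-regular graphs.*

*In (a) and (b), the learner knows $\mathcal D$ and the map $\omega\mapsto P_\omega$. It runs $T$ target episodes of any length and may return any $\hat\pi\in\Pi_{\rm all}$.*

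*(a) There is an instance on which every learner has*
$$\mathbb E\big[J^*_{\rm loc}(P_\omega)-J(\hat\pi;P_\omega)\big]\ge c\,T^{-\min\{1/2,\alpha\}}.$$

*(b) There is an instance on which every learner has*
$$\mathbb E\big[J^*_{\rm all}(P_\omega)-J(\hat\pi;P_\omega)\big]\ge c\max\big\{T^{-1/2},(\sqrt T\log^2T)^{-\alpha}\big\}.$$

*(c) There are a known map $\omega\mapsto P_\omega$ and a policy class with $d=D=L=1$ and $\mathcal E\equiv0$ with the following property. Every learner that is given the exact factors of $M$ source domains has, for some $\mathcal D$,*
$$\mathbb E\big[\max_\theta J(\theta)-J(\hat\theta)\big]\ge c\,M^{-\min\{1/2,\alpha\}}.$$

The proof is in Appendix D. Theorems 2–4 together establish the table in Section 1, for fixed $\Delta,\gamma$ and all sufficiently large fixed $S,A$. In particular, even unlimited source data cannot improve the worst-case exponent of adaptation.

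The two exponents have different causes. After $T$ episodes, a learner still makes rare mistakes at density about $1/T$. These reach a typical agent after $\log_bT$ steps, which costs $T^{-\alpha}$. A centralized controller can also exploit a bias of order $T^{-1/2}$ by routing surplus across the network. A learner that misses this bias fails at density about $T^{-1/2}$, and these failures spread in half the time.

## 8 Conclusions and future work

Globally near-optimal control of a bounded-degree network can be learned with a sample budget independent of the network's size. The worst-case exponent changes at $\gamma^2(\Delta-1)=1$ for localized policies and at $\gamma(\Delta-1)=1$ for unrestricted ones.

Several limitations remain. We give no efficient implementation on general graphs or for the unrestricted benchmark. We do not claim optimal dependence on $S$, $A$ or $1-\gamma$. Nor do we claim optimality of the factor-estimation term or of the total source budget $M(K+T_e)$, which pooling data across domains might reduce.

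## A Missing proofs in Sections 2 and 3

The *cone* of $(i,t)$ consists of two kinds of variables:

- the actions $a_j(u)$ with $u\le t$ and $j\in\mathcal N_i^{t-u}$;
- the states $s_j(u+1)$ with $u<t$ and $j\in\mathcal N_i^{t-u}$.

Under a localized policy, every parent of a cone variable is a cone variable or part of the initial state. Given the initial state, the law of the cone is therefore the product of its own kernels, and the cone determines $r_i(t)$.

### A.1 Proof of Proposition 1 and of (3)

Fix $\omega$ and $t$, and let $G_i=\nabla_\theta\mathbb E\,r_i(t)$. For a unit vector $y=(y_j)_j$,
$$\langle G_i,y\rangle=\mathbb E\Big[r_i(t)\sum_{u\le t}\sum_j\big\langle y_j,\nabla_{\theta_j}\log\pi_j^{\theta_j}(a_j(u)\mid s_{\mathcal N_j}(u),\omega_{\mathcal N_j})\big\rangle\Big].$$
The inner products are martingale differences bounded by $L\|y_j\|$. Cauchy–Schwarz gives $\|G_i\|^2\le(t+1)L^2$.

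Block $j$ of $G_i$ vanishes unless $i\in\mathcal N_j^t$. Hence $\|\sum_iG_i\|^2\le v(t)\sum_i\|G_i\|^2\le v(t)\,n(t+1)L^2$. Take square roots, divide by $n$, sum with weights $\gamma^t$, and average over $\omega$. The limit follows by dominated convergence, since $v(t)\le\min\{n,3b^t\}$.

For (3), let $x\le1$. We use $\gamma b^\alpha=1$ and $\min\{1,y\}\le y^q$ for $q\in[0,1]$. With $q=\min\{1,2\alpha\}$, each term of $\Psi(x)$ is at most $\sqrt3\,x^{q/2}$. With $q=\min\{1,\alpha\}$, each term of $\Phi(x)$ is at most $3x^{q/2}$. In both series, the terms with $t>\log(1/x)/\log(1/\gamma)$ sum to at most $x/(1-\gamma)$. ∎

### A.2 Proof of Proposition 2

The following chain rule is known up to its constant [12, 13]. We include a proof for completeness.

**Lemma 1.** *Let $\mathbb P,\mathbb Q$ be laws of a finite sequence $(Y_\ell)$ of finitely valued variables, with conditional kernels $p_\ell,q_\ell$. If $e=\mathbb E_{\mathbb P}\sum_\ell h^2(p_\ell,q_\ell)$, then $\mathrm{TV}(\mathbb P,\mathbb Q)\le10\sqrt e$.*

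*Proof.* We may assume $e\le1$. Set $q'_\ell=q_\ell$ if $\sum_{k\le\ell}h^2(p_k,q_k)\le1/2$, and $q_\ell'=p_\ell$ otherwise. This condition depends only on $Y_{<\ell}$, so the $q'_\ell$ define a law $\mathbb Q'$.

The laws $\mathbb Q$ and $\mathbb Q'$ agree outside the event $E=\{\sum_\ell h^2(p_\ell,q_\ell)>1/2\}$. Markov's inequality gives $\mathbb P(E)\le2e$. Therefore
$$\mathrm{TV}(\mathbb Q,\mathbb Q')\le\mathbb Q'(E)\le2e+\mathrm{TV}(\mathbb P,\mathbb Q').$$

All expectations below are under $\mathbb P$. Put
$$\Sigma=\sum_\ell h^2(p_\ell,q_\ell'),\qquad R=\prod_\ell\sqrt{\frac{q_\ell'(Y_\ell)}{p_\ell(Y_\ell)}},\qquad Z=\prod_\ell\big(1-h^2(p_\ell,q_\ell')\big).$$
Then $\Sigma\le1/2$, $\mathbb E\Sigma\le e$ and $Z\ge1-\Sigma$. Successive conditioning gives $\mathbb E[R/Z]=1$.

Let $z=h^2(\mathbb P,\mathbb Q')=1-\mathbb ER$, and note that $\mathbb E(R-1)^2\le2z$. Then
$$z=\mathbb E[R(1/Z-1)]\le2\,\mathbb E[R\Sigma]\le2\,\mathbb E\Sigma+\tfrac14\mathbb E(R-1)^2+4\,\mathbb E\Sigma^2\le4e+z/2.$$
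So $z\le8e$ and $\mathrm{TV}(\mathbb P,\mathbb Q')\le4\sqrt e$. Altogether, $\mathrm{TV}(\mathbb P,\mathbb Q)\le8\sqrt e+2e\le10\sqrt e$. ∎

For $t<H$, apply Lemma 1 to the cone of $(i,t)$, and call the resulting Hellinger sum $e_{i,t}$. The two expectations of $r_i(t)$ differ by at most $\min\{1,10\sqrt{e_{i,t}}\}$.

Each variable lies in the cones of at most $v(t)$ agents $i$, so $\frac1n\sum_ie_{i,t}\le v(t)e$. By Jensen's inequality, the average rewards at time $t$ differ by at most $10\min\{1,\sqrt{v(t)e}\}$. Sum over $t<H$ with weights $\gamma^t$. The remaining terms contribute at most $\gamma^H/(1-\gamma)$. ∎

### A.3 Proof of Proposition 3

**Step 1: the policy.** The real model is $Q\sim\mu$. The controller draws an independent $\tilde Q\sim\mu$ and keeps a shadow state with $\tilde s(0)=s$. At time $u$, it plays the action that a deterministic optimal $H$-step policy for $\tilde Q$ prescribes at $\tilde s(u)$. Write $\tilde x_j(u)=(\tilde s_{\mathcal N_j}(u),a_j(u))$.

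After the real transition, the controller processes the coordinates $j=1,\dots,n$ in order. Just before coordinate $j$, let $\mathcal F$ consist of $\tilde Q$, the actions so far, and all real and shadow coordinates already processed. The conditional law of $s_j(u+1)$ given $\mathcal F$ is
$$p=\mathbb E\big[Q_j(\cdot\mid x_j(u))\mid\mathcal F\big].$$
The controller can compute $p$. Indeed, the posterior of $Q$ is proportional to $\mu(Q)$ times the $Q$-likelihood of the processed real coordinates, because every other variable in $\mathcal F$ is generated by a rule that does not involve $Q$.

Take a maximal coupling of $p$ and $\tilde Q_j(\cdot\mid\tilde x_j(u))$. The controller draws $\tilde s_j(u+1)$ from this coupling, conditionally on the observed $s_j(u+1)$. On histories of probability zero it acts arbitrarily.

**Step 2: the shadow is optimally controlled.** Given $\mathcal F$, the new shadow coordinate has law $\tilde Q_j(\cdot\mid\tilde x_j(u))$. Hence, given $\tilde Q$, the shadow is an optimally controlled trajectory of $\tilde Q$. Its expected return is $\mathbb E_\mu V_H^*(s;Q)$.

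**Step 3: new discrepancies are rare.** Let $E_{j,u}$ be the event that $x_j(u)=\tilde x_j(u)$ but $s_j(u+1)\ne\tilde s_j(u+1)$. Maximality of the coupling and convexity of total variation give
$$\Pr(E_{j,u})\le\mathbb E\,\mathrm{TV}\big(Q_j(\cdot\mid x_j(u)),\tilde Q_j(\cdot\mid x_j(u))\big).$$
If $j$ is an outlier of neither model, this distance is at most $2\sqrt{2g_j(x_j(u))}$. At most $2\zeta n$ agents are outliers of either model. By Cauchy–Schwarz,
$$f:=\frac1n\sum_j\sum_{u<H}\Pr(E_{j,u})\le2\sqrt{2H\bar w}+2H\zeta.$$

**Step 4: discrepancies travel one hop per step.** The two trajectories share their actions. So if $s_i(t)\ne\tilde s_i(t)$, then either $E_{i,t-1}$ occurred or the states of some agent in $\mathcal N_i$ differed at time $t-1$. The initial states agree, so tracing back gives an event $E_{j,u}$ with $j\in\mathcal N_i^t$ and $u<t$. Thus, for $t<H$,
$$\frac1n\sum_i\Pr\big(s_i(t)\ne\tilde s_i(t)\big)\le\min\{1,v(t)f\}.$$
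The real and shadow rewards of an agent agree whenever its two states agree. The expected returns therefore differ by at most $\Phi(f^2)$, and $f^2\le16H\bar w+8H^2\zeta^2$. ∎

## B Missing proofs in Section 5

### B.1 Proof of Proposition 4

**Part 1.** Generate the successive outcomes at each pair $(j,x)$ from an i.i.d. list with law $P_j(\cdot\mid x)$. For the empirical law $\hat p_N$ of $N$ samples from a law $p$ on at most $S$ points, the method of types [21, Theorem 11.2.1] gives
$$\Pr\big(\mathrm{KL}(\hat p_N\|p)>\beta/N\big)\le(N+1)^Se^{-\beta}.$$
Take a union bound over $x$ and $N\le TH$. Since $h^2\le\min\{1,\mathrm{KL}\}$, a fixed agent is an outlier of $P$ with probability at most $XTH(TH+1)^Se^{-\beta}\le T^{-2}$. Markov's inequality for the number of outliers gives the claim.

**Part 2.** Fix $(j,x)$. Let $N_k$ be its count before episode $k$, and let $m_k\le H$ be its number of visits in that episode.

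The episodes with $N_k<H$ contain at most $2H$ visits in total. In every other episode $m_k/N_k\le1$, so $m_k/N_k\le2\log(N_{k+1}/N_k)$. These logarithms telescope to at most $\log(TH/H)=\log T$. Hence
$$\sum_km_k\,g_{k,j}(x)\le2H+2\beta\log T.$$
Sum over $x$, average over $j$, divide by $T$, and take expectations. ∎

### B.2 Proof of Proposition 5

Condition on $(\omega,\hat\omega)$. Apply Proposition 2 with $P=Q=P_\omega$, the policies $\pi^{\theta,\omega}$ and $\pi^{\theta,\hat\omega}$, and $H=H_T$. Each agent lies in at most $\Delta+1$ neighborhoods, so
$$e\le H_T(\Delta+1)L_\omega^2\,\|\hat\omega-\omega\|^2/n.$$
Take expectations, and use concavity of $\Psi$ together with $\gamma^{H_T}\le1/T$. ∎

## C Missing proofs in Section 6

Write $\Lambda=\Lambda_T$ and $\iota=1/((1-\gamma)T)$. The definitions and (2) give
$$\frac HT\le\Lambda,\qquad \frac{\gamma^H}{1-\gamma}\le\iota\le\Psi(\Lambda)\le\Phi(H\Lambda).\tag{7}$$

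### C.1 Proof of Theorem 1

Let $Z_k=\sup_{\pi\in\Pi_{\rm loc}}|V^\pi(s^k;P)-V^\pi(s^k;\hat P_k)|$ and $W_k=w_k(\pi_k,P;s^k)$. Since $s^k$ is independent of $\hat P_k$, the quantity to be bounded equals $\frac1T\sum_k\mathbb EZ_k$.

Suppose $P\in\mathcal C_k(1/T)$. Form $P'\in\mathcal C_k(0)$ by giving each outlier of $P$ its kernel from $\hat P_k$. By Proposition 2 with $e\le H/T$, this changes the value of any localized policy by at most $10\Psi(\Lambda)+\iota$. Both $P'$ and $\hat P_k$ are feasible in (4), so
$$Z_k\le10\Psi(\Lambda)+\iota+V^{\pi_k}(s^k;Q_k)-V^{\pi_k}(s^k;Q_k').$$

If $j$ is not an outlier of $P$ and $Q\in\mathcal C_k(0)$, the triangle inequality gives $h^2(P_j,Q_j)\le4g_{k,j}$ at every input. Now compare each of $Q_k$ and $Q_k'$ with $P$ by Proposition 2, using $e\le4W_k+H/T$. This yields
$$Z_k\le10\Psi(\Lambda)+20\Psi(4W_k+\Lambda)+3\iota.$$

The event $P\notin\mathcal C_k(1/T)$ contributes at most $\iota$ to $\mathbb EZ_k$. By Jensen's inequality, Proposition 4, (2) and (7),
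$$\frac1T\sum_k\mathbb EZ_k\le10\Psi(\Lambda)+20\Psi(5\Lambda)+4\iota\le(14+20\sqrt5)\Psi(\Lambda)\le60\Psi(\Lambda).\qquad∎$$

### C.2 Proof of Theorem 2

**Lemma 2.** *Let Assumption 1 hold, and let $(z^m,P^m,s^m)$, $m\le M$, be i.i.d. triples consisting of a factor, a model and a state. Put $\bar J(\theta)=\frac1M\sum_mV^{\pi^{\theta,z^m}}(s^m;P^m)$. Then*
$$\mathbb E\sup_\theta|\bar J(\theta)-\mathbb E\bar J(\theta)|\le4\Psi(\Gamma_M).$$

*Proof.* Let $f^m_{i,t}(\theta)\in[0,1]$ be the expectation of $r_i(t)$ given the $m$-th triple. Put
$$Z_{i,t}=\sup_\theta\Big|\frac1M\sum_mf^m_{i,t}(\theta)-\mathbb Ef^1_{i,t}(\theta)\Big|.$$

Suppose $t<H_M$ and $v(t)\le M$. The cone of $(i,t)$ involves only $\theta_{\mathcal N_i^t}$ and contains at most $H_MM$ actions. Coupling the cone one variable at a time gives
$$|f^m_{i,t}(\theta)-f^m_{i,t}(\theta')|\le LH_MM\max_{j\in\mathcal N_i^t}\|\theta_j-\theta_j'\|.$$
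Each $\Theta_j$ has a net of radius $1/(LH_MM^2)$ with at most $(1+2LDH_MM^2)^d\le e^{M\Gamma_M}$ points. The product net over $\mathcal N_i^t$ has at most $e^{v(t)M\Gamma_M}$ points. By Hoeffding's maximal inequality and $M\Gamma_M\ge1$,
$$\mathbb EZ_{i,t}\le\sqrt{\frac{\log2+v(t)M\Gamma_M}{2M}}+\frac2M\le3\sqrt{v(t)\Gamma_M}.$$

Always $Z_{i,t}\le1$. So $\mathbb EZ_{i,t}\le3\min\{1,\sqrt{v(t)\Gamma_M}\}$ for all $t<H_M$, including those with $v(t)>M$. Average over $i$ and sum with weights $\gamma^t$. The times $t\ge H_M$ contribute at most $1/((1-\gamma)M)\le\Psi(\Gamma_M)$. ∎

Apply Lemma 2 to the triples $(\hat\omega^m,P_{\omega^m},s^m)$. Theorem 1, applied in each domain, gives $\mathbb E\sup_\theta|\hat J-\bar J|\le60\Psi(\Lambda_K)$. By definition, $\sup_\theta|\mathbb E\bar J-J|=\mathcal E(T_e)$. Therefore $Z=\sup_\theta|\hat J-J|$ satisfies
$$\mathbb EZ\le60\Psi(\Lambda_K)+4\Psi(\Gamma_M)+\mathcal E(T_e).$$

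The triples $(\hat\omega^m,\hat P^m,s^m)$ are independent, and changing one of them changes $Z$ by at most $1/((1-\gamma)M)$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$Z\le\mathbb EZ+\frac1{1-\gamma}\sqrt{\frac{\log(1/\delta)}{2M}}.$$
Finally, $\max J-J(\hat\theta)\le2Z$. The claim about Phase 4 follows from the definition of $\mathcal E(T_a)$, because the target domain is independent of $\hat\theta$. ∎

### C.3 Proof of Theorem 3

**(a)** Obtain $\hat P$ from Explore$(T)$, and record $T$ fresh initial states $s^m$. Let $\hat\pi$ maximize $\frac1T\sum_mV^\pi(s^m;\hat P)$ over $\Pi_{\rm loc}$.

Parametrized by probability tables, $\Pi_{\rm loc}$ satisfies Assumption 1 with $d=X$ and $L=D=\sqrt X$. Thus
$$T\Gamma_T=X\log(3+2XHT^2)\le X\beta\le T\Lambda.$$
By Theorem 1 and Lemma 2, the expected uniform error of the objective is at most $64\Psi(\Lambda)$. The expected gap is at most twice this amount.

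**(b)** Fix $k$ and $s$, and let $\mu$ be a finitely supported law on $\mathcal C_k(1/T)$. By Proposition 3, (2) and (7), some policy has $\mu$-average gap at most
$$\Phi\big(16H(\bar w+\Lambda)\big)\le4\Phi(H\Lambda)(1+\bar w/\Lambda)=4\Phi(H\Lambda)+\lambda\bar w.$$
Fixing its random seed shows that this policy is a mixture of deterministic ones. Its $\mu$-average payoff in (6) is at most $4\Phi(H\Lambda)$.

There are finitely many deterministic $H$-step policies, and the payoff is bounded and linear in the mixture. Apply the minimax theorem to the convex hull of the payoff vectors indexed by $Q$. It shows that the minimum of (6) is at most $4\Phi(H\Lambda)$. Whenever $P\in\mathcal C_k(1/T)$, it follows that
$$V_H^*(s^k;P)-V_H^{\pi_{k,s^k}}(s^k;P)\le4\Phi(H\Lambda)+\lambda\,w_k(\pi_{k,s^k},P;s^k).$$

Take expectations and average over $k$. Since $s^k$ is independent of the earlier episodes, the left side becomes the expected $H$-step gap of the output policy. By Proposition 4, this gap is at most $8\Phi(H\Lambda)+\iota$. The discounted tail adds at most $\iota$, and (7) completes the proof. ∎

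### C.4 Proof of Proposition 6

Each objective has the form $\frac1n\sum_iF_i(y)$, where $|F_i|\le1/(1-\gamma)$ and $y$ ranges over a product set. In (4) we have $y_j=(\pi_j,Q_j,Q_j')$, and in (5) we have $y_j=\theta_j$. The objective in Theorem 3(a) is a special case of (5).

Truncate at the least horizon $H'$ with $\gamma^{H'}/(1-\gamma)\le\epsilon'/6$. Then $F_i$ involves only the variables and data in $\mathcal N_i^{H'}$.

A uniformly shifted tiling by cubes of side $R$ cuts this ball with probability at most $2qH'/R$. Take $R=\lceil12qH'/((1-\gamma)\epsilon')\rceil$. Fix a shift that cuts at most a fraction $2qH'/R$ of the balls, and drop the corresponding terms. The new objective is uniformly within $\epsilon'/3$ of the original, and it splits over the cubes.

By coupling in the cone, each remaining term is Lipschitz with a constant independent of $n$. A search over a net in each cube therefore attains overall accuracy $\epsilon'/3$, at a cost per cube independent of $n$. The result is $\epsilon'$-optimal for the original objective.

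An error of $\epsilon'$ in (4) adds $\epsilon'$ to the bound on $Z_k$ in C.1, and hence $2\epsilon'$ to the final gaps. An error of $\epsilon'$ in (5) adds a further $\epsilon'$. ∎

## D Missing proofs in Section 7

### D.1 A common first step

Every agent begins in a state `start`, which has reward zero and is never re-entered. In this state the agent chooses an arm in $\{\pm1\}$. Its domain factor is the *correct arm* $\xi_i$, and the $\xi_i$ are independent and uniform.

The agent receives an outcome $Y_i\in\{\pm1\}$, with law $\nu_1$ if its arm is correct and law $\nu_0$ otherwise. All later transitions are deterministic and do not depend on $\xi$. Kernels at unreachable inputs are arbitrary and also do not depend on $\xi$. We use two choices of outcome laws:

- **Rare outcomes:** $\nu_1(-1)=0$ and $\nu_0(-1)=p:=1/(2T)$.
- **Biased outcomes:** $\nu_1$ has mean $\eta/4$ and $\nu_0$ has mean $-7\eta/4$, where $\eta:=1/(4\sqrt T)$.

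Let $W$ be the set of agents that choose the wrong arm at deployment.

**Lemma 3.** *For both choices, $\Pr(i\in W)\ge1/4$ for every agent $i$ and every learner.*

*Proof.* Fix $\xi_{-i}$. Consider the training transcript together with the first deployed action. Its laws under $\xi_i=+1$ and $\xi_i=-1$ differ only through the kernels of $T$ outcomes $Y_i$.

For rare outcomes, coupling bounds the total variation distance by $Tp=1/2$. For biased outcomes, each kernel has
$$\mathrm{KL}\le\chi^2\le\frac{(2\eta)^2}{1-(7\eta/4)^2}\le5\eta^2.$$
The chain rule and Pinsker's inequality then bound the distance by $\sqrt{5/32}<1/2$. In both cases, the average error probability is at least $(1-1/2)/2=1/4$. ∎

**Instance I.** Use biased outcomes. Each agent keeps $Y_i$ forever and earns $(1+Y_i)/2$ per step. A wrong arm loses $\eta$ in expected reward at time 1. The gap to the localized policy that plays $\xi$ is therefore at least $\gamma\eta/4$. This gives the $T^{-1/2}$ bounds in (a) and (b).

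The other two instances end with an *epidemic*. Each agent is either healthy, with reward 1, or infected, with reward 0. Infection is permanent and passes to all neighbors at each step.

### D.2 Proof of Theorem 4(a)

**Instance II.** Let $\ell=\lceil\log_b(2T)\rceil$. There are $\Delta$-regular graphs of arbitrarily large girth [22]. Take one of girth greater than $2\ell$, so that $|\mathcal N_i^\ell|\ge b^\ell\ge2T$.

Use rare outcomes, and start the epidemic at time 1 from the set $\{j:Y_j=-1\}$. The localized policy that plays $\xi$ keeps everyone healthy.

Write $B=\mathcal N_i^\ell$. Given $W$, agent $i$ is infected at time $\ell+1$ with probability
$$1-(1-p)^{|W\cap B|}\ge\frac{|W\cap B|}{|B|}\big(1-(1-p)^{|B|}\big)\ge\frac{|W\cap B|}{|B|}(1-e^{-1}).$$
The first inequality uses concavity. By Lemma 3, the expectation of the right side exceeds $1/7$. The gap is thus at least $\gamma^{\ell+1}/7\ge\gamma^2(2T)^{-\alpha}/7$. Together with Instance I, this proves (a). ∎

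### D.3 Proof of Theorem 4(b)

By [23], there are arbitrarily large connected $\Delta$-regular bipartite graphs whose adjacency eigenvalues, other than $\pm\Delta$, lie in $[-2\sqrt b,2\sqrt b]$. We work on such a graph.

**Lemma 4.** *Let $B$ be a nonempty set of vertices.*

1. *The edge boundary of $B$ satisfies $|\partial B|\ge\frac1{12}\min\{|B|,n-|B|\}$.*
2. *If $\ell\ge2$ and $b^\ell\ge(\ell+1)^2n/|B|$, then at least $n/3$ vertices are within distance $\ell$ of $B$.*

*Proof.* The spectral gap is at least $(\sqrt b-1)^2>1/6$. The Laplacian Rayleigh quotient gives $|\partial B|\ge|B|(n-|B|)/(6n)$, which proves part 1.

Let $\mathbf A_\ell$ count the non-backtracking walks of length $\ell$. Its row and column sums equal $\Delta b^{\ell-1}$. We have $\mathbf A_2=\mathbf A_1^2-\Delta I$, and $\mathbf A_{\ell+1}=\mathbf A_1\mathbf A_\ell-b\mathbf A_{\ell-1}$ for $\ell\ge2$. Hence
$$\mathbf A_\ell=b^{\ell/2}\,U_\ell\Big(\frac{\mathbf A_1}{2\sqrt b}\Big)-b^{\ell/2-1}\,U_{\ell-2}\Big(\frac{\mathbf A_1}{2\sqrt b}\Big),$$
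where $U_\ell$ is the Chebyshev polynomial of the second kind.

Since $|U_\ell|\le\ell+1$ on $[-1,1]$, the nontrivial eigenvalues of $\mathbf A_\ell/(\Delta b^{\ell-1})$ have modulus at most $(\ell+1)b^{-\ell/2}$. The two trivial eigenvalues have modulus 1, and their eigenvectors have entries $\pm n^{-1/2}$. So $y=\mathbf A_\ell\mathbf 1_B/(\Delta b^{\ell-1})$ satisfies $\|y\|_1=|B|$ and
$$\|y\|_2^2\le\frac{2|B|^2}n+(\ell+1)^2b^{-\ell}|B|\le\frac{3|B|^2}n.$$
By Cauchy–Schwarz, the support of $y$ has at least $n/3$ vertices. All of them are within distance $\ell$ of $B$. ∎

**Instance III.** Use biased outcomes, and give no reward before time 3. At time 1, the state of agent $i$ is $Y_i$. Its action declares an inflow $\phi_{ij}\in\{-12,\dots,12\}$ from each neighbor $j$. At time 2, its state stores $Y_i$ and these declarations. At time 3, it becomes healthy if
$$\phi_{ij}=-\phi_{ji}\ \text{ for all neighbors } j,\qquad\text{and}\qquad Y_i+\sum_j\phi_{ij}\ge0.\tag{8}$$
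Otherwise it becomes infected. The epidemic then runs. The test (8) uses only $s_{\mathcal N_i}(2)$, and the local spaces have sizes depending only on $\Delta$.

**Step 1: the optimal policy passes every test with high probability.** Suppose $\sum_iY_i\ge0$. Join a source to each vertex with $Y_i=1$, and join each vertex with $Y_i=-1$ to a sink. Give these links capacity 1, and give the graph edges capacity 12.

For every vertex set $B$, Lemma 4 gives
$$-\sum_{i\in B}Y_i\le\min\{|B|,n-|B|\}\le12|\partial B|.$$
Hence every cut has capacity at least the number of negative vertices. By the integral max-flow min-cut theorem, some integer flow saturates all links to the sink. Its net edge flows satisfy (8) at every vertex.

A centralized policy can play $\xi$, observe $Y$, and declare this flow. By Hoeffding's inequality, $\Pr(\sum_iY_i<0)\le e^{-n\eta^2/32}$ under this policy. Therefore
$$J^*_{\rm all}\ge\big(1-e^{-n\eta^2/32}\big)\frac{\gamma^3}{1-\gamma}.\tag{9}$$

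**Step 2: the learner often has a deficit.** By Lemma 3, $\mathbb E|W|\ge n/4$. Hence $|W|\ge3n/16$ with probability at least $1/13$.

Given such a set $W$, the outcomes are independent, and their average has mean $\eta/4-2\eta|W|/n\le-\eta/8$. By Hoeffding's inequality, for all sufficiently large $n$,
$$\Pr\Big(\sum_iY_i\le-\eta n/16\Big)\ge\frac1{14}.$$

**Step 3: a deficit forces many infections.** Let $B$ be the set of agents that fail (8), for arbitrary declarations. An edge with $\phi_{ij}+\phi_{ji}\ne0$ has both endpoints in $B$, so there are at most $\Delta|B|/2$ such edges. Thus
$$\sum_iY_i=\sum_i\Big(Y_i+\sum_j\phi_{ij}\Big)-\sum_{\text{edges }\{i,j\}}(\phi_{ij}+\phi_{ji})\ge-(1+12\Delta)|B|-12\Delta|B|\ge-25\Delta|B|.$$
On the event in Step 2, it follows that $|B|\ge\eta n/(400\Delta)$.

**Step 4: the infections spread.** Let $\ell\ge2$ be the least integer with $b^\ell\ge400\Delta(\ell+1)^2/\eta$. Then $b^\ell\le C_\Delta\sqrt T\log^2T$ for a constant $C_\Delta$.

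By Lemma 4, on the event in Step 2, at least $n/3$ agents are infected at time $\ell+3$. The learner's expected value is therefore at most $\gamma^3/(1-\gamma)-\gamma^{\ell+3}/42$.

Choose $n$ large enough in terms of $T,\Delta,\gamma$, and compare with (9). The gap is at least
$$\frac{\gamma^{\ell+3}}{84}=\frac{\gamma^3b^{-\alpha\ell}}{84}\ge c\,(\sqrt T\log^2T)^{-\alpha}.$$
Together with Instance I, this proves (b). ∎

### D.4 Proof of Theorem 4(c)

Take $T=2M$. Use Instance I if $\alpha\ge1/2$, and Instance II otherwise. Redefine the domain factor as $\omega_i\in\{\pm1\}^2$, listing the outcome of each arm. The map $\omega\mapsto P_\omega$ is then known and does not involve $\xi$.

Under $\mathcal D_\xi$, all listed outcomes are independent. The outcome of arm $\xi_i$ has law $\nu_1$, and that of the other arm has law $\nu_0$.

Let $\theta_i\in[0,1]$ be the probability that agent $i$ chooses arm $+1$. This class has $d=D=L=1$. It ignores $\omega$, so $\mathcal E\equiv0$. Under $\mathcal D_\xi$, the objective $J(\theta)$ equals the value of the same policy in the original instance with correct arms $\xi$. The class contains the policy that plays $\xi$.

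One source factor can be simulated by two episodes of the original instance, in which all agents play $+1$ and then all play $-1$. A learner that sees $M$ source factors thus yields a learner that uses $2M$ episodes. By (a), its gap averaged over $\xi$ is at least $c\,(2M)^{-\min\{1/2,\alpha\}}$. Some $\xi$ attains at least this average. Taking $\mathcal D=\mathcal D_\xi$ and adjusting $c$ proves (c). ∎
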